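\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\begin{document}

\begin{frontmatter}
\title{Pinning undirected networks with Markovian switching at every switching rate: an exact coupling threshold and the power of event-triggered diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pinning of undirected networks with full-state coupling whose links and pinned nodes follow a finite irreducible Markov chain. The node dynamics range over the Lipschitz maps with one-sided Lipschitz constant $\alpha$. Single modes may be disconnected from the target. We prove that faster switching never slows the convergence of the linear error system, almost surely or in any moment. As the switching rate goes from zero to infinity, the almost sure decay exponent at coupling strength $c$ rises from $c\varphi$ to the exponent of the averaged network. Here $\varphi$ is the least long-run cost of an evader who moves freely inside connected components and pays the least eigenvalue of the component it occupies. Hence $\alpha/\varphi$ is the exact threshold of the coupling strength for almost sure pinning at all switching rates, both being understood over the whole class of node dynamics. Above it, a standard event-triggering rule also works, without Zeno behavior. Deciding whether $\varphi>0$ is PSPACE-complete, even for five modes and one fixed controller, and the threshold can be doubly exponential in the square root of the number of nodes. Finally, event-triggered diffusions are strictly more powerful than persistent ones. At any given switching rate and for large $c$, sampling times computed from the mode history pin every jointly connected network almost surely, including networks that persistent diffusions cannot pin at any gain.
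\end{abstract}
\begin{keyword}
pinning control; Markovian switching; event-triggered rule; Lyapunov exponent; computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Large networks of dynamical systems can seldom be controlled node by node. In pinning control, feedback acts on a few nodes and the couplings carry its effect to the others \cite{Wang02,Chen07}. For a fixed undirected network with full-state coupling, the condition for success is short. Let $L$ be the Laplacian, let $D$ mark the pinned nodes, and let $c$ and $c\epsilon$ be the coupling and pinning gains. All node dynamics with one-sided Lipschitz constant $\alpha$ are pinned exactly when
\begin{equation}\label{static}
c\,\lambda_{\min}(L+\epsilon D)>\alpha .
\end{equation}
In particular, one controller in each connected component suffices when $c$ is large \cite{Chen07}.

Closer to our subject, Han et al.\ \cite{han} let the links and the pinned set follow a Markov chain. They gave sufficient conditions for slow switching among stabilizing modes and for fast switching with a stabilizing average. Lu, Han and Chen \cite{LHC} replaced the persistent diffusions by event-triggered ones and proved stability under a coupled matrix inequality. They stress that some modes may fail to stabilize the network, but their rule for selecting pinned nodes connects every mode to the target. Three questions remain. What replaces (\ref{static}), and how does it depend on the switching rate? Which selections of pinned nodes can work at all? Can event-triggered diffusions do more than imitate persistent ones?

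Other work gives partial answers. Fast switching is understood by averaging \cite{BBH}. At intermediate rates, stability under partial-state coupling can appear and disappear in ``windows of opportunity'' \cite{Jeter}. For unstable linear agents on jointly connected graphs with a dwell time, \cite{WZF,CLH} obtain consensus when the instability is below a bound built from products of projections onto the kernels of the Laplacians. In \cite{Koo} it is noted that large gains do not in general give arbitrary decay rates on such graphs. Steady-state second moments of leader--follower networks with Markovian switching are computed in \cite{Cen}. None of these results gives the coupling strength that a Markovian network needs when its switching rate is unknown.

In this paper we answer the three questions for undirected graphs with full-state coupling. Theorem \ref{main} shows that the decay exponent of the linear error system is nondecreasing in the switching rate, so there are no windows of opportunity. It identifies the slow limit with the value $\varphi$ of an evasion problem, with an error bound valid at every rate. The counterpart of (\ref{static}) for all rates at once is $c\varphi>\alpha$. Theorem \ref{select} characterizes $\varphi>0$ combinatorially and shows that this property is PSPACE-complete. Theorem \ref{timing} shows that, for Lipschitz nodes and large $c$, a suitable choice of sampling times makes joint connectivity sufficient at any given rate.

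Several ideas have precedents. Monotonicity of a principal eigenvalue in the frequency was proved for time-periodic parabolic operators in \cite{LLPZ}, and for periodic patch models with symmetric dispersal in \cite{LLS}. Our Lemma \ref{compress} is a finite-horizon norm inequality of the same kind and, like those works, pairs a forward solution with an adjoint one. It needs no periodicity, which is why it reaches random signals and their moments. Slow and fast limits for irreducible population models are studied in \cite{MSS}. Here it is the reducibility of the modes that produces the evasion problem. Combinatorial criteria and hardness results for consensus of stochastic matrices appear in \cite{BO}, and the automata problem nearest to ours is treated in \cite{KRS}. Theorem \ref{timing} uses finite-time averaging by eigenvalue steps \cite{Kib} and the principle of following the better informed node \cite{Mitra}. Its new ingredient is that sampling times alone can make a symmetric coupling copy a prescribed node.

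Sec.~2 sets up the problem. Sec.~3 treats persistent diffusions and continuous monitoring, Sec.~4 the selection of pinned nodes, and Sec.~5 discrete monitoring. Sec.~6 contains examples, Sec.~7 discusses the scope of the results, and Sec.~8 concludes.

\section{Problem formulation}

We use the model of \cite{LHC} with the identity as inner coupling matrix. For $i\in V=\{1,\dots,m\}$ and $t_k^i\le t<t_{k+1}^i$,
\begin{equation}\label{sys}
\dot x_i(t)=f(x_i(t))-c\sum_{j}L_{ij}(\sigma_t)\big[x_j(t_k^i)-x_i(t_k^i)\big]-c\epsilon D_i(\sigma_t)\big[x_i(t_k^i)-s(t_k^i)\big].
\end{equation}
Here $x_i\in\R^n$, $c,\epsilon>0$, and the target satisfies $\dot s=f(s)$. In mode $u\in\{1,\dots,N\}$, $L(u)$ is the Laplacian of an undirected graph $\mathcal G(u)$ with positive link weights, and $D_i(u)\in\{0,1\}$ indicates whether node $i$ is pinned. Replacing $t_k^i$ by $t$ gives the \emph{persistent} system. We write $\hat x_i=x_i-s$, $D(u)={\rm diag}[D_i(u)]$ and
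\[
H(u)=L(u)+\epsilon D(u),\qquad \Lambda=\max_u\|H(u)\| .
\]
Norms are Euclidean, $\one$ is the vector of ones, and $w$ is the minimum of $1$ and all link weights.

The chain $\sigma_t$ has generator $\omega Q$, where $Q=[q_{uv}]$ is irreducible, $N\ge2$, and $\omega>0$ is the \emph{switching rate}. Put $q_u=-q_{uu}$ and $q=\max_uq_u$. Let $\pi$ be the invariant distribution and
\[
\bar\lambda=\lambda_{\min}\Big(\sum_u\pi_uH(u)\Big).
\]
The network is \emph{jointly connected} if every component of the union of the graphs contains a node that is pinned in some mode. This is equivalent to $\bar\lambda>0$.

\begin{definition}
For $\alpha>0$, $\F_\alpha$ is the class of globally Lipschitz maps $f:\R^n\to\R^n$ with
$(\xi-\zeta)^\top[f(\xi)-f(\zeta)]\le\alpha\|\xi-\zeta\|^2$ for all $\xi,\zeta$. A map is \emph{dissipative} if $\xi^\top f(\xi)\le-\beta\|\xi\|^2$ for some $\beta>0$ and all large $\|\xi\|$.
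\end{definition}

Up to a linear change of coordinates, the first inequality is the QUAD condition of \cite{LHC} for identity inner coupling. One dissipative member of $\F_\alpha$ is the bistable map $f_0(\xi)=\alpha(2\,{\rm sat}(\xi)-\xi)$, where ${\rm sat}$ clips each coordinate to $[-1,1]$.

\begin{definition}
The system is \emph{pinned} if, for all initial data, $\hat x(t)\to0$ exponentially with probability one. It is \emph{pinned in $p$-th moment} if, for all initial data, $\E\|\hat x(t)\|^p\le Me^{-\delta t}$ for some $M,\delta>0$. We say that it \emph{pins $\F_\alpha$} if it is pinned for every $f\in\F_\alpha$.
\end{definition}

Let $\Phi(t,t')$ be the transition matrix of $\dot y=-cH(\sigma_t)y$, and let $\Phi(t)=\Phi(t,0)$. It is entrywise nonnegative, and $e^{-c\Lambda t}\le\|\Phi(t)\|\le1$. Start the chain from $\pi$. By Kingman's subadditive ergodic theorem \cite{Kingman}, almost surely
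\begin{equation}\label{gamma}
\gamma(c,\omega):=-\lim_{t\to\infty}\frac{\log\|\Phi(t)\|}{t}=\sup_{t>0}\frac{-\E\log\|\Phi(t)\|}{t}.
\end{equation}
Since $\pi_u>0$, the limit is the same from every initial mode. For $p>0$ put
\[
\gamma_p(c,\omega)=-\limsup_{t\to\infty}\frac{1}{pt}\log\E\|\Phi(t)\|^p .
\]

We now define the evasion problem. For a connected component $C$ of $\mathcal G(u)$, let $\lambda(u,C)$ be the least eigenvalue of the block of $H(u)$ on $C$. It is positive if $C$ contains a pinned node, in which case we call $C$ \emph{pinned}, and it is zero otherwise. Suppose that during $[0,t]$ the chain visits the modes $u_1,\dots,u_k$ for times $\tau_1,\dots,\tau_k$. A \emph{route} is a sequence $C_1,\dots,C_k$, where $C_j$ is a component of $\mathcal G(u_j)$ and $C_j\cap C_{j+1}\ne\emptyset$. Put
\[
\Psi(t)=\min_{\text{routes}}\sum_{j=1}^k\tau_j\lambda(u_j,C_j).
\]
This is the least cost of an evader who knows the switching path and moves freely along the links that are present. A route restricts to a route on each subinterval, so $\Psi$ is superadditive. Also $0\le\Psi(t)\le\Lambda t$. Kingman's theorem gives the \emph{evasion cost}
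\begin{equation}\label{phi}
\varphi:=\lim_{t\to\infty}\frac{\Psi(t)}{t}=\sup_{t>0}\frac{\E\Psi(t)}{t}.
\end{equation}
It does not involve $c$, and a change of time scale shows that it does not depend on $\omega$.

\section{Continuous monitoring}

We first reduce pinning to the exponent $\gamma$. With $z_i(t)=\sum_jH_{ij}(\sigma_t)[\hat x_j(t)-\hat x_j(t_k^i)]$, system (\ref{sys}) reads
\[
\dot{\hat x}_i=f(x_i)-f(s)-c\sum_jH_{ij}(\sigma_t)\hat x_j+cz_i .
\]
Fix $a,b>0$. We take the exponential threshold of \cite{LHC} and also sample at the switches. Thus $t_0^i=0$ and
\begin{equation}\label{rule}
t_{k+1}^i=\inf\{t>t_k^i:\ \sigma\text{ switches at }t,\text{ or }\|z_i(t)\|\ge ae^{-bt}\}.
\end{equation}

\begin{proposition}\label{reduce}
\begin{enumerate}
\item[(1)] Let $\gamma(c,\omega)>\alpha$ and $f\in\F_\alpha$. Then the persistent system and the system with rule (\ref{rule}) are pinned. If $f$ is dissipative, they are also pinned in mean square. Almost surely, the rule produces finitely many events in every bounded interval.
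\item[(2)] If $\gamma(c,\omega)\le\alpha$, the persistent system with $f=f_0$ is not pinned. If $\gamma(c,\omega)<\alpha$, $s=0$ and the initial states are positive, then almost surely $\hat x(t)$ does not tend to $0$.
\item[(3)] The persistent system is pinned in $p$-th moment for all $f\in\F_\alpha$ if and only if $\gamma_p(c,\omega)>\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
[Case (1).] We include the persistent system by allowing $a=0$. The off-diagonal entries of $H$ are nonpositive, so the upper Dini derivatives of $r_i=\|\hat x_i\|$ satisfy $D^+r_i\le\alpha r_i-c(Hr)_i+cae^{-bt}$. By comparison, entrywise,
\begin{equation}\label{comp}
r(t)\le e^{\alpha t}\Phi(t)r(0)+ca\int_0^te^{\alpha(t-t')}e^{-bt'}\Phi(t,t')\one\,dt' .
\end{equation}
So states and velocities are bounded on the part of $[0,T]$ where the solution is defined. If $a>0$, each $z_i$ therefore needs a time bounded away from zero to grow from $0$ to $ae^{-bT}$. This excludes accumulation of events.

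By (\ref{gamma}) and bounded convergence, there is $T$ such that $\log(e^{\alpha T}\|\Phi(T)\|)$ has negative mean from every initial mode. This variable is bounded. Hence, for some small $p\in(0,1)$, the mean of $(e^{\alpha T}\|\Phi(T)\|)^p$ is less than $1$ from every initial mode. The Markov property gives
\[
\E\big(e^{\alpha(t-t')}\|\Phi(t,t')\|\big)^p\le Me^{-\delta(t-t')},\qquad t\ge t'.
\]
Split the integral in (\ref{comp}) into unit intervals. On each of them, $\|\Phi(t,t')\|$ is largest at the right endpoint. Since $p<1$, it follows that $\E\|r(t)\|^p$ decays exponentially. On $[j,j+1]$ we have $\|r(t)\|\le e^\alpha(\|r(j)\|+ca\sqrt m\,e^{-bj})$. The Borel--Cantelli lemma now gives almost sure exponential convergence.

Let $f$ be dissipative and let $\varrho=\max\{\|s\|,\|x_1\|,\dots,\|x_m\|\}$. At a node attaining this maximum, the persistent coupling and pinning terms do not point outward. Thus $D^+\varrho\le-\beta\varrho+ca$ when $\varrho$ is large. So $\|\hat x\|$ has a deterministic bound, and $\E\|\hat x\|^2$ is at most a constant times $\E\|\hat x\|^p$.

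[Case (2).] Take $s=0$ and positive initial states. The vector $y$ of first coordinates of the nodes stays positive. If $\hat x(t)\to0$, then $y(t)=e^{\alpha(t-T)}\Phi(t,T)y(T)$ after some time $T$. For a nonnegative matrix $X$ we have $\|X\one\|\ge\|X\|$, and $\|\Phi(t,T)\|\ge\|\Phi(t)\|$. Therefore
\[
\|y(t)\|\ge e^{\alpha(t-T)}\|\Phi(t)\|\min_iy_i(T).
\]
The exponential growth rate of the right-hand side is $\alpha-\gamma$, which proves both claims.

[Case (3).] Sufficiency is (\ref{comp}) with $a=0$. For necessity take $f(\xi)=\alpha\xi$ and let all $\hat x_i(0)$ equal one unit vector. Then $\|\hat x(t)\|=e^{\alpha t}\|\Phi(t)\one\|\ge e^{\alpha t}\|\Phi(t)\|$.
\end{proof}

\begin{remark}\label{local}
The same exponent governs each individual node system near its target. Let $\Xi(t)$ be the fundamental matrix of the variational equation of $f$ along $s(t)$, with largest Lyapunov exponent $\chi$. The linearized persistent network has fundamental matrix $\Phi(t)\otimes\Xi(t)$, so its largest exponent is $\chi-\gamma(c,\omega)$; compare \cite{LAJ}.
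\end{remark}

It remains to understand $\gamma$. The next two lemmas hold along every switching path. As in \cite{han,LHC} we use diagonal quadratic Lyapunov functions, but their weights depend on the path and not only on the current mode.

\begin{lemma}\label{compress}
Let $A(t)$, $0\le t\le T$, be piecewise continuous and symmetric, with nonnegative off-diagonal entries. Let $X_r$ be the transition matrix of $\dot x=rA(t)x$ from $0$ to $T$. Then
\[
\|X_r\|\le\|X_1\|^r,\qquad 0<r\le1 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that the off-diagonal entries are positive. Then $X_1$ is a positive matrix. Put $\varsigma=\|X_1\|$. By the Perron--Frobenius theorem there are positive vectors $y_0,\tilde y_T$ with $X_1y_0=\varsigma\tilde y_T$ and $X_1^\top\tilde y_T=\varsigma y_0$. Solve
\[
\dot y=Ay,\quad y(0)=y_0,\qquad\qquad \dot{\tilde y}=-A\tilde y,\quad\tilde y(T)=\tilde y_T .
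\]
Both solutions are positive on $[0,T]$. Also $y(T)=\varsigma\tilde y(T)$ and, as $A$ is symmetric, $\tilde y(0)=\varsigma y(0)$. The weights $P_i=(\tilde y_i/y_i)^r$ therefore satisfy $P_i(0)=\varsigma^r$, $P_i(T)=\varsigma^{-r}$ and
\[
\dot P_i=-rP_i\sum_jA_{ij}\Big(\frac{\tilde y_j}{\tilde y_i}+\frac{y_j}{y_i}\Big).
\]
Differentiate $\sum_iP_ix_i^2$ along $\dot x=rAx$. The terms with $A_{ii}$ cancel. Writing $\mu=\tilde y_j/\tilde y_i$ and $\nu=y_j/y_i$ for the pair $i<j$, we get
\[
\frac{d}{dt}\sum_iP_ix_i^2=-r\sum_{i<j}A_{ij}\Big[P_i(\mu+\nu)x_i^2+P_j\Big(\frac1\mu+\frac1\nu\Big)x_j^2-2(P_i+P_j)x_ix_j\Big].
\]
Since $P_j/P_i=(\mu/\nu)^r$, the quadratic form in brackets has determinant
\[
P_iP_j\Big[\frac\mu\nu+\frac\nu\mu-\Big(\frac\mu\nu\Big)^r-\Big(\frac\nu\mu\Big)^r\Big]\ge0 .
\]
Its diagonal entries are positive, so it is nonnegative. Hence $\varsigma^{-r}\|x(T)\|^2\le\varsigma^r\|x(0)\|^2$.
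\end{proof}

\begin{lemma}\label{evade}
Suppose that the chain visits $u_1,\dots,u_k$ for times $\tau_1,\dots,\tau_k>0$ during $[0,t]$. Then
\[
c\Psi(t)\le-\log\|\Phi(t)\|\le c\Psi(t)+\sum_{j=1}^k\Big[2\Lambda+2m\log\frac mw+2m\log^+\frac{2}{c\tau_j}\Big].
\]
\end{lemma}

\begin{proof}
Let $d_j(i)$ be the least cost of a route $C_1,\dots,C_j$ with $i\in C_j$, and put $d_0=0$. For a component $C$ of $\mathcal G(u_j)$ and $i\in C$,
\[
d_j(i)=\tau_j\lambda(u_j,C)+\min_{l\in C}d_{j-1}(l).
\]
Let $y^j=e^{-c\tau_jH(u_j)}y^{j-1}$. In this step $\sum_{i\in C}y_i^2$ is multiplied by at most $e^{-2c\tau_j\lambda(u_j,C)}$. Hence $\sum_ie^{2cd_j(i)}(y_i^j)^2$ is nonincreasing in $j$. Since $\min_id_k(i)=\Psi(t)$, the first inequality follows.

For the second, let $B$ be the block of $H(u)$ on a component $C$. The matrix $\Lambda I-B$ is entrywise nonnegative. Any two nodes of $C$ are joined by a path with fewer than $m$ links. Expanding $e^{-hB}=e^{-h\Lambda}e^{h(\Lambda I-B)}$, we see that for $0<h\le1$ all entries of $e^{-hB}$ are at least $e^{-\Lambda}(hw/m)^m$. Given $\tau>0$, put $h=\min\{1,\tau/2\}$ and write
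\[
e^{-\tau B}=e^{-hB}e^{-(\tau-2h)B}e^{-hB}.
\]
The sum of the entries of the middle factor is at least its norm, which is at least $e^{-\tau\lambda(u,C)}$. So every entry of $e^{-\tau B}$ is at least
\begin{equation}\label{entry}
e^{-2\Lambda}(hw/m)^{2m}e^{-\tau\lambda(u,C)} .
\end{equation}
Take an optimal route and nodes $i_0\in C_1$, $i_k\in C_k$, and $i_j\in C_j\cap C_{j+1}$ for $0<j<k$. By nonnegativity,
$\|\Phi(t)\|\ge\prod_j[e^{-c\tau_jH(u_j)}]_{i_ji_{j-1}}$. Apply (\ref{entry}) with $\tau=c\tau_j$ to each factor.
\end{proof}

Put $K=2\Lambda+2m\log(m/w)+4m$. Our main result is the following.

\begin{theorem}\label{main}
For the undirected network of Sec.~2 and all $c,\omega>0$, the following hold.
\begin{enumerate}
\item[(1)] The exponents $\gamma(c,\omega)$ and $\gamma_p(c,\omega)$, $p>0$, are nondecreasing in $\omega$. Moreover, $\gamma_{kp}(c,k\omega)\ge\gamma_p(c,\omega)$ for every real $k\ge1$.
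\item[(2)] We have
\begin{equation}\label{sandwich}
c\varphi\le\gamma(c,\omega)\le\min\{c\varphi+Kq\omega,\ c\bar\lambda\}.
\end{equation}
The exponent $\gamma(c,\omega)$ tends to $c\varphi$ as $\omega\to0$ and to $c\bar\lambda$ as $\omega\to\infty$.
\item[(3)] There is $\omega^*\in[0,\infty]$ such that the persistent system pins $\F_\alpha$ for $\omega>\omega^*$ and does not for $\omega<\omega^*$. It satisfies
\[
\omega^*=0\ \text{ if }c\varphi>\alpha,\qquad
\frac{\alpha-c\varphi}{Kq}\le\omega^*<\infty\ \text{ if }c\varphi<\alpha<c\bar\lambda,\qquad
\omega^*=\infty\ \text{ if }c\bar\lambda\le\alpha .
\]
For $\omega>\omega^*$, rule (\ref{rule}) also pins $\F_\alpha$, without Zeno behavior.
\end{enumerate}
In particular, the infimum of the coupling strengths at which the persistent system pins $\F_\alpha$ at every switching rate is $\alpha/\varphi$, with $\alpha/0=\infty$.
\end{theorem}

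\begin{proof}
[Case (1).] Realize the chain of rate $k\omega$ as $t\mapsto\sigma_{kt}$, and show the rate as a subscript of $\Phi$. After a change of time, $\Phi_{k\omega}(t)$ is the transition matrix of $\dot y=-(c/k)H(\sigma_{t'})y$ over $0\le t'\le kt$. Lemma \ref{compress} with $r=1/k$ gives, on every path,
\begin{equation}\label{path}
\|\Phi_{k\omega}(t)\|\le\|\Phi_\omega(kt)\|^{1/k}.
\end{equation}
Taking logarithms gives $\gamma(c,k\omega)\ge\gamma(c,\omega)$. Taking moments of order $kp$ gives $\gamma_{kp}(c,k\omega)\ge\gamma_p(c,\omega)$. Finally, $\gamma_p\ge\gamma_{kp}$ by Jensen's inequality.

[Case (2).] The lower bound in (\ref{sandwich}) follows from Lemma \ref{evade}. If $c\le q\omega$, then $\gamma\le c\Lambda\le Kq\omega$. Let $c>q\omega$. The sojourn times have the form $\tau_j=E_j/(\omega q_{u_j})$, where the $E_j$ are independent exponential variables of mean one. Thus $c\tau_j\ge E_j$, and the $k$-th switch occurs no earlier than $(E_1+\dots+E_k)/(q\omega)$. Also
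\[
\E\log^+(2/E_j)\le\int_0^2\log(2/x)\,dx=2 .
\]
Apply Lemma \ref{evade} at the switching times and use the law of large numbers. This gives $\gamma\le c\varphi+Kq\omega$, and with it the limit as $\omega\to0$.

For the other limit, let $\sigma^1$ be the stationary chain of rate one. Let $Y_\theta(T)$ be the transition matrix of $\dot y=-\theta H(\sigma^1_t)y$ over $[0,T]$. By (\ref{gamma}),
\[
\gamma(c,\omega)=c\sup_{T>0}\frac{-\E\log\|Y_\theta(T)\|}{\theta T},\qquad\theta=c/\omega .
\]
We have $Y_\theta(T)=I-\theta\int_0^TH(\sigma_t^1)\,dt+O(\theta^2)$. Together with Lemma \ref{compress}, this shows that $-\theta^{-1}\log\|Y_\theta(T)\|$ increases to $\lambda_{\min}(\int_0^TH(\sigma_t^1)\,dt)$ as $\theta\downarrow0$. Exchanging the two suprema and using monotone convergence,
\[
\sup_\omega\gamma(c,\omega)=c\sup_{T>0}\E\,\lambda_{\min}\Big(\frac1T\int_0^TH(\sigma^1_t)\,dt\Big)=c\bar\lambda .
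\]
In the last step, ``$\le$'' is the concavity of $\lambda_{\min}$ and ``$\ge$'' is the ergodic theorem. By (1), this supremum is the limit as $\omega\to\infty$.

[Case (3).] By Proposition \ref{reduce}, the persistent system pins $\F_\alpha$ exactly when $\gamma(c,\omega)>\alpha$. Put $\omega^*=\inf\{\omega:\gamma(c,\omega)>\alpha\}$ and apply (1) and (2).
\end{proof}

\begin{remark}\label{lmi}
Suppose that mode $u$ has an unpinned component, and take $f(\xi)=\alpha\xi$. The event that the chain stays in $u$ shows that $\E\|\hat x(t)\|^2$ can be as large as a constant times $e^{(2\alpha-\omega q_u)t}$. Any criterion giving mean square stability on all of $\F_\alpha$, such as the matrix inequality of \cite{LHC}, therefore forces $\omega q_u>2\alpha$. The condition $c\varphi>\alpha$ imposes no such restriction, and it still gives mean square stability for dissipative nodes.
\end{remark}

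\section{Selection of pinned nodes}

By Theorem \ref{main}, the sign of $\varphi$ decides what strong coupling can achieve. If $\varphi>0$, large $c$ pins any given class $\F_\alpha$ at all rates. If $\varphi=0$, no value of $c$ pins $\F_\alpha$ once $\alpha\ge Kq\omega$.

Call a word $u_1\dots u_k$ \emph{admissible} if $q_{u_ju_{j+1}}>0$ for all $j<k$. Put $S_0=V$, and let $S_j$ be the union of the unpinned components of $\mathcal G(u_j)$ that meet $S_{j-1}$. Call the word \emph{sweeping} if $S_k=\emptyset$. Equivalently, every route along the word uses a pinned component.

Call a network \emph{plain} if it has five modes with $q_{uv}=1/4$ for all $u\ne v$, has unit weights and $\epsilon=1$, is jointly connected, and has exactly one pinned node, the same in all modes.

\begin{theorem}\label{select}
\begin{enumerate}
\item[(1)] $\varphi>0$ if and only if some admissible word is sweeping.
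\item[(2)] Deciding whether $\varphi>0$ is PSPACE-complete, even for plain networks. For plain networks with $f=f_0$, $\alpha=1$ and $\omega=1/(20m^2)$, it is PSPACE-hard to decide whether the persistent system is pinned for some $c>0$.
\item[(3)] There are a constant $\kappa>0$ and plain networks with arbitrarily large $m$ such that
$0<\varphi\le\exp(-\exp(\kappa\sqrt m))$. With $f$, $\alpha$ and $\omega$ as in (2), their persistent systems are pinned for all large $c$, but for no $c\le\frac12\exp(\exp(\kappa\sqrt m))$.
\end{enumerate}
\end{theorem}

\begin{proof}
[Case (1).] If no admissible word is sweeping, then $\Psi(t)=0$ almost surely. Otherwise, with positive probability the chain follows a sweeping word during $[0,1]$, and then $\Psi(1)>0$. So $\varphi>0$ by (\ref{phi}).

[Case (2).] One can guess a sweeping word letter by letter, storing only $(u_j,S_j)$. The problem is thus in NPSPACE, which equals PSPACE by Savitch's theorem. For hardness we use the following result \cite{MS,GJ}: it is PSPACE-complete to decide whether a nondeterministic finite automaton over $\{1,2\}$ rejects some word. Let the automaton have state set $X$, initial states $X_0$ and accepting states $X_1$.

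We build a network with modes $0,\dots,4$. Each graph is a disjoint union of cliques. One clique contains the pinned node, and the others are called \emph{rooms}. Mode $0$ has one room $O$. Each mode $u\ne0$ has rooms $(u,x)$ for $x\in X\cup\{\flat,\sharp\}$, where $\flat,\sharp$ are new labels. A \emph{door} between two rooms of different modes is a node that lies in these two rooms, and in the pinned clique in the other three modes. The nodes of the network are the pinned node and the following doors:
\begin{itemize}
\item between $(u,x)$ and $(v,x)$, for all $x$ and $\{u,v\}\in\{\{1,2\},\{1,4\},\{2,4\},\{3,4\}\}$;
\item between $(3,x)$ and $(j,y)$, for $j\in\{1,2\}$, if the automaton can move from $x$ to $y$ on the letter $j$, or if $(x,y)\in\{(\flat,\flat),(\sharp,\sharp),(\sharp,\flat)\}$;
\item between $O$ and $(u,x)$ for $u\in\{1,2,3\}$ and $x\in X_0\cup\{\flat\}$, and between $O$ and $(4,x)$ for $x\in X_1\cup\{\sharp\}$.
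\end{itemize}
With $q_{uv}=1/4$ this network is plain, and $m$ is linear in the size of the automaton. Every room is nonempty. Two rooms of different modes meet exactly when a door joins them. So a word fails to be sweeping exactly when it can be followed from room to room through doors.

Any admissible word without the letter $0$ can be followed in the rooms labeled $\flat$, and also in those labeled $\sharp$. One of these two choices connects to $O$ at any one prescribed end. As $O$ is the only room of mode $0$, an admissible word is sweeping if and only if it contains a sweeping \emph{excursion} $0u_1\dots u_k0$, where $k\ge1$ and all $u_j\ne0$.

Consider a sweeping excursion. If $u_1,u_k\ne4$, it could be followed in the rooms $\flat$. If $u_1=u_k=4$, it could be followed in the rooms $\sharp$. Doors are symmetric, so after reversing the word if necessary we have $u_1\ne4=u_k$. If some step led from mode $1$ or $2$ to mode $3$, we could enter at $\flat$, change to $\sharp$ at that step, and leave. So every step either keeps the label or is a step $3\to j$ with $j\in\{1,2\}$. The letters $j$ of the latter steps form a word of length at most $k$. The automaton rejects this word, since an accepting run would lead from $O$ back to $O$.

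Conversely, suppose that $j_1\dots j_l$ is rejected. Consider the excursion
\[
0\,(3j_14)(3j_24)\cdots(3j_l4)\,0,
\]
or $0340$ if $l=0$. An evader who enters at $\flat$ keeps this label and cannot leave from $(4,\flat)$. One who enters at a state in $X_0$ follows a run of the automaton and cannot end in $X_1$. The excursion is sweeping. This proves the first claim.

For a plain network, $q=w=1$ and $\Lambda\le m+1$, so $K\le10m^2$. At $\omega=1/(20m^2)$, (\ref{sandwich}) becomes
\begin{equation}\label{half}
c\varphi\le\gamma\le c\varphi+1/2 .
\end{equation}
By Proposition \ref{reduce}, some $c$ pins $f_0$ with $\alpha=1$ if and only if $\varphi>0$.

[Case (3).] Take an automaton made of one directed cycle of length $p$ for each prime $p\le x$. Both letters advance by one step. In each cycle, state $0$ is initial and all states except $p-1$ accept. The shortest rejected word has length $\ell=\prod_{p\le x}p-1$. By the prime number theorem, $\ell\ge e^{x/2}$ for large $x$. The network above has $m=O(x^2)$ and $\varphi>0$, and every sweeping excursion has at least $\ell$ nonzero letters.

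Take $\omega=1$. The sojourn times have mean one and are independent of the sequence of modes. The evader can wait at a fixed node of $O$ during each sweeping excursion, at a cost of at most $m+1$ per unit time, and pay nothing otherwise. A given letter lies in a run of $\ell$ nonzero letters with probability at most $\ell(3/4)^{\ell-1}$. Hence, by Fatou's lemma along the switching times,
\[
\varphi\le(m+1)\,\ell\,(3/4)^{\ell-1}\le\exp(-\exp(\kappa\sqrt m))
\]
for a suitable $\kappa>0$ and all large $x$. The last claim follows from (\ref{half}) and Proposition \ref{reduce}.
\end{proof}

\begin{remark}
Joint connectivity is therefore not sufficient for persistent pinning by strong coupling. Unless ${\rm P}={\rm PSPACE}$, no criterion that can be checked in polynomial time is both necessary and sufficient for it.
\end{remark}

\section{Discrete monitoring}

In this section a node reads its neighbors and the target only at its own event times. As in the discrete monitoring of \cite{LHC}, these times are computed in advance, and every switch triggers all nodes. The feedback law (\ref{sys}) is unchanged, and only the times are at our disposal.

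The obstacle found in Sec.~4 is that a symmetric coupling averages: a node that has reached the target is pulled away by its next neighbors. Asynchronous sampling does not preserve the average, and we can exploit this.

Fix a component $C$ of some $\mathcal G(u)$, with block $B$ of $H(u)$. A \emph{schedule} on $C$ consists of a duration $T$ and, for each node, a finite set of sampling times in $[0,T)$ that contains $0$. The scalar system $\dot y_i(t)=-(By(t_k^i))_i$ then gives $y(T)=My(0)$, and we call $M$ the matrix of the schedule. Concatenating schedules multiplies their matrices. If all nodes sample only at $0$, then $M=I-TB$.

\begin{lemma}\label{copy}
If $C$ is pinned, some schedule has matrix $0$. If $C$ is unpinned, then for every $r\in C$ some schedule has matrix $\one e_r^\top$, where $e_r$ is the $r$-th coordinate vector.
\end{lemma}

\begin{proof}
The product of the matrices $I-B/\lambda$ over the positive eigenvalues $\lambda$ of $B$ is the matrix of a schedule. It equals $0$ if $C$ is pinned. Otherwise it equals $J=\one\one^\top/k$, where $k=|C|$. The case of one unpinned node is trivial, so let $C$ be unpinned with $k\ge2$.

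For $\xi\in(0,1)^k$, consider the schedule of duration $1$ in which node $i$ samples at $0$ and at $\xi_i$. Its solution satisfies
\[
y_i(t)=y_i(0)-\min\{t,\xi_i\}(By(0))_i-(t-\xi_i)^+(By(\xi_i))_i .
\]
Its matrix $M(\xi)$ is continuous in $\xi$, because for each ordering of the $\xi_i$ it is a polynomial and these polynomials agree at ties. Also $M(\xi)\one=\one$. Since $y(\xi_i)=(I-\xi_iB+O(\|\xi\|^2))y(0)$, we have
\[
M(\xi)=I-B+{\rm diag}(\xi)B^2+O(\|\xi\|^2).
\]
Put $\xi=h(\one+\eta)$ with $\eta\in\one^\perp$ and $\|\eta\|\le1/2$. Then
\[
M(\xi)^\top\one-\one=hB^2\eta+O(h^2),
\]
and the left-hand side lies in $\one^\perp$. The matrix $B$ is invertible on $\one^\perp$. So, for small fixed $h$, the map $\eta\mapsto h^{-1}B^{-2}(M(\xi)^\top\one-\one)$ differs from the identity by at most $1/4$ on this ball. By Brouwer's fixed point theorem, its image contains the ball of radius $1/4$. Hence the vectors $M(\xi)^\top\one-\one$ cover a neighborhood of $0$ in $\one^\perp$.

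For large $T$, the vector $v=(I-TB)^{-1}(ke_r-\one)$ lies in this neighborhood. Choose $\xi$ with $M(\xi)^\top\one=\one+v$. Then
\[
J\,M(\xi)\,(I-TB)=\tfrac1k\one\big(\one+(I-TB)v\big)^\top=\one e_r^\top .\qedhere
\]
\end{proof}

Fix one such schedule for each mode, component and, in the unpinned case, choice of $r$. There are finitely many, and we let $T_0$ bound their durations. Call the integer times and the switching times \emph{restarts}. The event times are produced by the following scheme, which maintains a set $S$ of \emph{informed} nodes.
\begin{enumerate}
\item At each integer time, put $S=\emptyset$.
\item At each restart, every pinned component selects its schedule with matrix $0$. Every unpinned component $C$ selects its schedule with matrix $\one e_r^\top$. Here the leader $r$ is the first node of $C\cap S$, or the first node of $C$ if $C\cap S=\emptyset$.
\item Then add to $S$ all pinned components and all components that meet $S$.
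\item Each component runs its schedule with all times divided by $c$. Afterwards its nodes sample together with period $1/(c\Lambda)$. The next restart interrupts either phase.
\end{enumerate}

\begin{theorem}\label{timing}
Let the undirected network be jointly connected, let $f$ be globally Lipschitz, and let $\omega,R>0$. There is $c_0$ such that, for every $c\ge c_0$ and all initial data, system (\ref{sys}) with the above scheme satisfies $e^{Rt}\hat x(t)\to0$ almost surely. Every inter-event interval that does not end at a restart has length at least $h_0/c$, where $h_0>0$ depends only on the schedules and on $\Lambda$. In particular, there is no Zeno behavior.

If the network is not jointly connected, no choice of event times pins the system with $f=f_0$.
\end{theorem}

\begin{proof}
The bound on the inter-event intervals is immediate from the scheme. For the last claim, take $s=0$ and a component of the union graph that is never pinned. If all its nodes start at the equilibrium $2\cdot\one$ of $f_0$, they stay there.

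Now let $L_f$ be a Lipschitz constant of $f$ and let $c\ge1$. Below, $K_1,K_2,K_3$ depend only on $L_f$, the network and the schedules. Let $t_0<t_1$ be consecutive restarts, so that $t_1-t_0\le1$, and let $C$ be a component of the current graph. If $C$ is pinned, put $\zeta=s$. Otherwise let $\zeta$ solve $\dot\zeta=f(\zeta)$ with $\zeta(t_0)=x_r(t_0)$, where $r$ is the leader. In both cases $y_i=x_i-\zeta$, $i\in C$, satisfies
\[
\dot y_i(t)=g_i(t)-c\sum_{j\in C}B_{ij}y_j(t_k^i),\qquad\|g_i\|\le L_f\|y_i\| .
\]
In the time variable $c(t-t_0)$, the schedule lasts at most $T_0$ and the forcing is at most $L_f\|y\|/c$. Gronwall's inequality, applied to the running supremum of $\|y\|$, gives $\|y\|\le K_1\|y(t_0)\|$ during the schedule. Applied again, it shows that $y$ stays within $K_2\|y(t_0)\|/c$ of the solution with $g=0$. The latter vanishes at the end of the schedule, by Lemma \ref{copy} and because $y_r(t_0)=0$ in the unpinned case. In the periodic phase, $\|I-ctB\|\le1$ for $0\le t\le1/(c\Lambda)$. So this phase multiplies $\|y\|$ by at most $e^{L_f}$.

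Put $\Delta=\max_{i\in V}\|\hat x_i\|$ and $\Delta_S=\max_{i\in S}\|\hat x_i\|$, with $\Delta_\emptyset=0$. We have $\|y(t_0)\|\le2\sqrt m\,\Delta(t_0)$. On an unpinned component, $\|\zeta-s\|\le e^{L_f}\|\hat x_r(t_0)\|$ throughout $[t_0,t_1]$. Let $S$ and $S'$ be the informed sets before and after step 3. It follows that, for some $K_3\ge1$,
\begin{align}
\Delta(t)&\le K_3\Delta(t_0)&&\text{for }t_0\le t\le t_1,\label{grow}\\
\Delta_{S'}(t_1)&\le K_3\Delta_S(t_0)+\frac{K_3}{c}\Delta(t_0)&&\text{if }t_1-t_0\ge T_0/c.\label{inform}
\end{align}

Let the restarts divide the window $[j,j+1]$ into $\nu$ intervals. Given the past, $\nu-1$ is stochastically bounded by a Poisson variable of mean $q\omega$. Let $\mathcal A$ be the event that $S=V$ at the end of the window. It does not depend on $c$. By joint connectivity, each passage of the chain through all modes enlarges $S$ unless $S=V$. Thus $\mathcal A$ has positive probability from every mode at time $j$.

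By (\ref{grow}), $\Delta\le K_3^\nu\Delta(j)$ throughout the window. If $\mathcal A$ occurs and all $\nu$ intervals have length at least $T_0/c$, induction in (\ref{inform}) gives $\Delta(j+1)\le\nu K_3^\nu\Delta(j)/c$. Define $Z_c=K_3^\nu\min\{1,\nu/c\}$ in that case, and $Z_c=K_3^\nu$ otherwise. Then $\Delta(j+1)\le Z_c\Delta(j)$, and $Z_c$ depends only on the modes in the window. By dominated convergence, for each mode $u$ at time $j$,
\[
\lim_{p\to0}\ \lim_{c\to\infty}\E_u(e^RZ_c)^p=\lim_{p\to0}\E_u\big[(e^RK_3^\nu)^p;\,\mathcal A^c\big]=\mathbb P_u(\mathcal A^c)<1 .
\]
So there are $p>0$, $\rho<1$ and $c_0$ such that $\E_u(e^RZ_c)^p\le\rho$ for all $u$ and all $c\ge c_0$. The Markov property gives
\[
\E\sup_{j\le t\le j+1}\big(e^{Rt}\Delta(t)\big)^p\le M\rho^j\Delta(0)^p .
\]
The right-hand side is summable in $j$, so $e^{Rt}\Delta(t)\to0$ almost surely.
\end{proof}

\section{Examples}

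All examples have two nodes and unit weights, and can be checked by hand.

\subsection{Continuous monitoring}

\emph{The order of the modes matters.} Take four modes with $q_u=1$. In modes $1$ and $2$ there is no link, and the pinned node is node $1$ and node $2$, respectively. In modes $3$ and $4$ the link is present and no node is pinned. Every mode is unstable on its own, and $\bar\lambda=\epsilon/4$ for both of the following chains.

If the chain cycles through $1,2,3,4$, the evader cannot move between modes $1$ and $2$. It pays $\epsilon\min\{\tau_1,\tau_2\}$ per cycle, so $\varphi=\epsilon/8$. The network pins $\F_\alpha$ at every rate if $c\epsilon>8\alpha$, and at no rate if $c\epsilon\le4\alpha$. For $4\alpha<c\epsilon<8\alpha$ there is one critical rate. If the chain cycles through $1,3,2,4$, the evader always escapes and $\varphi=0$. At this fixed $\epsilon$, no coupling strength works at all rates.

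\emph{Undirected links are needed in Theorem \ref{main}.} Let two modes alternate with $q_1=q_2=1$ and $\epsilon=1$. In each mode one node is pinned and the other listens to it:
\[
H(1)=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad H(2)=H(1)^\top .
\]
Since $\|e^{-tH(u)}\|\le(1+t)e^{-t}$, we have $\gamma\ge c-\omega\log(1+c/\omega)$, which tends to $c$ as $\omega\to0$. On the other hand, $\min_i(\Phi(t)\one)_i$ is supermultiplicative, so $\gamma\le-\E\log\min_i(\Phi(1)\one)_i$. By averaging, this bound tends to $c/2$ as $\omega\to\infty$. Here fast switching is worse than slow switching.

\subsection{Discrete monitoring}

Take two of the Chua circuits used in \cite{LHC}, with target $s=0$. Their vector field is globally Lipschitz, and near the origin it is linear with matrix
\[
\begin{bmatrix}3.0318&9.78&0\\1&-1&1\\0&-14.97&0\end{bmatrix}.
\]
The characteristic polynomial $(\lambda-3.0318)(\lambda^2+\lambda+14.97)-9.78\lambda$ is negative at $\lambda=4$, so $\chi>4$.

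Let two modes alternate with $\omega q_1=\omega q_2=10$. In mode $1$, node $1$ is pinned and there is no link. In mode $2$, the link is present and no node is pinned. The $(2,2)$ entry of $e^{-tH(u)}$ equals $1$ in mode $1$ and is at least $1/2$ in mode $2$. Mode $2$ is entered five times per unit time on average. Hence $\gamma\le5\log2<3.5$ for all $c$ and $\epsilon$. By Remark \ref{local}, the target of the persistent system is linearly unstable at all gains.

The network is jointly connected, so Theorem \ref{timing} pins it globally for large $c$. A schedule that copies node $1$ in mode $2$ has duration $2$: node $1$ samples at $0,\frac12,\frac32$, and node $2$ at $0,\frac32$. Starting from $(0,1)$, the scalar system passes through $(\frac12,\frac12)$ at time $\frac12$ and $(\frac12,-\frac12)$ at time $\frac32$, and ends at $(0,0)$.

\section{Strength, limitations and directions for future research}

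The conditions of Theorems \ref{main} and \ref{select} are necessary as well as sufficient, apart from the boundary cases indicated there. They require neither a stabilizing mode nor a dwell time. Inequality (\ref{path}) and Lemma \ref{evade} are pathwise, and Lemma \ref{compress} also allows link weights that vary continuously in time.

There are several limitations. First, we assume undirected links and full-state coupling. The directed example in Sec.~6 and the windows of \cite{Jeter} show that monotonicity can fail without these assumptions. Second, $\varphi$ is defined by a limit. Formula (\ref{phi}) gives convergent lower bounds, but Theorem \ref{select} rules out efficient exact computation in general unless ${\rm P}={\rm PSPACE}$. We have not optimized $K$ or the number of modes in that theorem.

Third, the scheme of Theorem \ref{timing} needs a common clock, the switching times, and knowledge within each component of its graph and its informed nodes. Its threshold $c_0$ depends on $\omega$, and its schedules may overshoot considerably. It gives almost sure convergence, and we do not claim mean square convergence for it. A rule with the same effect that uses only a node's own links would be of interest, as would a treatment of transmission delays.

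\section{Conclusions}

For undirected networks with full-state coupling and Markovian switching, the pinning exponent is nondecreasing in the switching rate and runs from $c\varphi$ to $c\bar\lambda$. The evasion cost $\varphi$ takes the place of the least eigenvalue in the static criterion when the rate is unknown, and deciding its positivity is PSPACE-complete. Threshold-triggered diffusions work wherever persistent ones pin the whole class $\F_\alpha$. With scheduled sampling times and large coupling strength, the same feedback law pins every jointly connected network of Lipschitz nodes at any given switching rate.

\end{document}
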